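# Reverse Calculus with a Continuum of Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clausen and Strub (2020) derive first-order conditions in nested optimization problems by deducing the differentiability of the parts of an objective from that of the whole. Their rules handle finitely many parts. We prove two rules for a continuum of shocks.

The first applies to one-period unsecured debt with persistent shocks. We assume smooth primitives, a compact one-dimensional state space, positive transition and pricing densities, and utility unbounded below. Default sets may have any shape. Every equilibrium has a finite set of exceptional debt levels, the same for all states. At every other optimal choice below the debt cap, the default set has finitely many differentiable cut-offs, the bond price is differentiable, and the Euler equation holds.

The second applies to interior choices in non-convex dynamic programs with dominated marginal utilities and monotone or Lipschitz value functions. A summability test identifies exactly which losses from one-shot deviations guarantee that tomorrow's value function is almost surely differentiable. Continuously differentiable utility alone does not guarantee this.

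*Keywords:* first-order conditions; sovereign default; persistent shocks; non-convex dynamic programming

## 1 Introduction

A borrower who weighs the costs and benefits of one more unit of debt needs to know a marginal interest rate. That rate depends on his own future default decisions, so its existence has to be proved. Clausen and Strub (2020) developed Reverse Calculus for such problems. If a finite sum is differentiable and every term has a differentiable lower support function, then every term is differentiable. They used this rule and its relatives to obtain first-order conditions for unsecured credit with IID shocks, and for non-convex dynamic programs driven by a Markov transition matrix. They left persistent, continuously distributed income shocks as a conjecture.

**Threats from a continuum of shocks.** Three new difficulties arise.

*Default sets need not be intervals.* With persistent shocks, higher income changes both the terms of credit and the value of defaulting. There could be infinitely many default cut-offs, and they could move infinitely fast as debt changes.

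*New default intervals can open.* When they do, the bond price can have a kink that attracts the borrower. The IID model has one such debt level, the risk-free limit. In general there is no evident bound on their number.

*Irregularities can move between shocks.* An expectation can be differentiable although none of its integrands is, even if all of them have differentiable lower support functions. At each small scale only a few shocks misbehave, but each shock misbehaves at infinitely many scales.

**Techniques.** Our first rule (Lemma 2) passes from a repayment probability to the cut-offs behind it. It needs no prior knowledge of the default set. An optimizing borrower never chooses a debt at which the price has been falling too steeply. This bound forces the cut-offs to be well separated, and a comparison of left and right slopes then forces each one to be differentiable. The same separation shows that the borrower chooses only finitely many debts at which a new default interval opens.

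Theorem 1 is the result. It extends Clausen and Strub's Theorem 2 to Markov shocks on finitely many compact intervals with a positive smooth density, allowing re-entry and state-dependent default costs. Unlike them, we require utility to be unbounded below. If the state space and all default sets are intervals, the only exceptional debt below the cap is the risk-free limit. This confirms their conjecture about two-sided cut-offs at optimal choices, which is where it is needed.

Our second rule (Lemma 3) passes from an expectation to its integrands. For monotone or Lipschitz integrands, we characterize the widths of a differentiable sandwich that guarantee almost sure differentiability. A width of order $|h|^{1+\alpha}$ suffices, and a width of $|h|/\log(1/|h|)$ does not. Theorem 2 uses this to extend their Theorem 5 to arbitrary shock distributions, and shows that the extension is false without such a condition.

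**Outline.** Section 2 proves the two rules. Section 3.1 studies unsecured credit and Section 3.2 studies dynamic programming. Each discusses the closest earlier work. Section 4 concludes, and Appendix A gives two examples.

## 2 Techniques

A function $L$ is a *differentiable lower support function* for $F$ at $\bar c$ if $L\le F$ near $\bar c$, $L(\bar c)=F(\bar c)$, and $L$ is differentiable at $\bar c$. Upper support functions are defined symmetrically. We use the Differentiable Sandwich Lemma (Clausen and Strub 2020, Lemma 1): if $F$ has both kinds of support function at $\bar c$, then $F$ is differentiable there, and the three derivatives agree.

### 2.1 Reverse Calculus for Cut-offs

Let $X\subset\mathbb R$ be a finite union of disjoint, non-degenerate compact intervals, called *pieces*. A continuous function $B:X\to\mathbb R$ is *uniformly supported* if

$$B(x)\ge B(y)+a(y)(x-y)-|x-y|\,\sigma(|x-y|)\tag{1}$$

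whenever $x$ and $y$ lie in the same piece. Here $a$ is a bounded function, and $\sigma$ is continuous and non-decreasing with $\sigma(0)=0$. This is the familiar property of upper envelopes of uniformly smooth functions; compare the lower-$C^1$ functions of Spingarn (1981). Any number that can replace $a(y)$ in (1) is a *slope* at $y$.

Fix such a $B$ and a continuous weight $g\ge g_0>0$ on $X$. Define

$$D(t)=\{x:B(x)<t\},\qquad Q(t)=\int_{\{B\ge t\}}g(x)\,dx.$$

In the application, $D(t)$ is the default set and $Q(t)$ is the price of the debt $t$. We use three terms.

- A *cut-off* at level $t$ is a point of $\overline{D(t)}\setminus D(t)$.
- A level $t$ is a *birth level* if some point of $B^{-1}(t)$ is not a cut-off.
- A level $t$ is *regular* if $B^{-1}(t)$ is a finite, possibly empty, subset of the interior of $X$, and $B$ has a non-zero derivative at each of its points and is strictly monotone near each of them.

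**Lemma 1 (Separation).** *For every $M>0$ there is a $\delta>0$, depending only on $X$, $\sigma$ and $g_0/M$, with the following property. If*

$$\limsup_{\varepsilon\downarrow0}\frac{Q(t-\varepsilon)-Q(t)}{\varepsilon}\le M,\tag{2}$$

*then:*

*(i) there are finitely many cut-offs at level $t$;*

*(ii) each cut-off $y$ has $D(t)$ immediately on one side, and $B>t$ at all points of $X$ within distance $\delta$ of $y$ on the other side;*

*(iii) every other point of $B^{-1}(t)$ is at distance more than $\delta$ from $D(t)$.*

*Proof.* Choose $\delta$ smaller than the gaps between pieces, with $\sigma(\delta)<g_0/M$. The set $D(t)$ is open in $X$, so its components are intervals. Let $y$ be an end point of a component that does not belong to that component. Then $B(y)=t$. Suppose the component lies to the left of $y$; the other case is symmetric.

Let $a$ be any slope at $y$. Since $B<t$ just left of $y$, (1) gives $a\ge0$. For any $a'>a$ and all small $\varepsilon$, (1) also gives

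$$t-\varepsilon\le B<t\quad\text{on }(y-\varepsilon/a',\,y).\tag{3}$$

Thus (2) implies $g(y)/a'\le M$, and hence $a\ge g_0/M$. Applying (1) to the right of $y$ shows that $B>t$ on $(y,y+\delta]\cap X$.

Distinct components are therefore at least $\delta$ apart. So there are finitely many, and the cut-offs are exactly the end points just considered. This proves (i) and (ii).

For (iii), suppose $z\notin\overline{D(t)}$ is within $\delta$ of $D(t)$. The nearest point of $\overline{D(t)}$ is a cut-off whose component lies on the side away from $z$. By (ii), $B(z)>t$. ∎

**Lemma 2 (Reverse Calculus for cut-offs).**

*(i) If $Q$ has a differentiable upper support function at $t$, and $t$ is not a birth level, then $t$ is regular.*

*(ii) Suppose $t$ is regular, with $B^{-1}(t)=\{y_1,\dots,y_k\}$. For $s$ near $t$, the set $B^{-1}(s)$ consists of $k$ cut-offs $y_i(s)$. They are differentiable at $t$, with $y_i'(t)=1/B'(y_i)$. Moreover, for every continuous weight $g$,*

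$$Q'(t)=-\sum_{i=1}^k\frac{g(y_i)}{|B'(y_i)|}.$$

*Proof.* (i) Let $-m$ be the derivative of the upper support function at $t$. Then

$$\limsup_{\varepsilon\downarrow0}\frac{Q(t-\varepsilon)-Q(t)}{\varepsilon}\le m\le\liminf_{\varepsilon\downarrow0}\frac{Q(t)-Q(t+\varepsilon)}{\varepsilon}.\tag{4}$$

So Lemma 1 applies. Since $t$ is not a birth level, $B^{-1}(t)$ consists of finitely many cut-offs $y_1,\dots,y_k$. Choose any slope $a_i$ at each $y_i$. By the proof of Lemma 1, $a_i\ne0$, and its sign is determined by the side on which $D(t)$ lies.

Applying (3) at all the cut-offs, the left side of (4) is at least $\sum_i g(y_i)/|a_i|$.

Now consider the right side. By compactness, the set $\{t\le B<t+\varepsilon\}$ lies in any given neighbourhood of $B^{-1}(t)$ once $\varepsilon$ is small. Near $y_i$, it lies on the side opposite to $D(t)$. By (1), it lies within $\varepsilon/a'$ of $y_i$ for any fixed $a'\in(0,|a_i|)$ and all small $\varepsilon$. If $y_i$ is an end point of a piece, there is no opposite side and $y_i$ contributes nothing. Hence

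$$\sum_{i}\frac{g(y_i)}{|a_i|}\le m\le\sum_{i:\,y_i\in\operatorname{int}X}\frac{g(y_i)}{|a_i|}.$$

Every $y_i$ is therefore interior, and $m=\sum_i g(y_i)/|a_i|$. The slopes were chosen arbitrarily and $m$ is fixed, so each $y_i$ has exactly one slope.

As $x\to y_i$, every limit point of $a(x)$ is a slope at $y_i$, by passing to the limit in (1). Thus $a(x)\to a_i$. For $x<x'$ near $y_i$, two applications of (1) give

$$a(x)-\sigma(x'-x)\le\frac{B(x')-B(x)}{x'-x}\le a(x')+\sigma(x'-x).$$

Both bounds tend to $a_i\neq0$ as $x,x'\to y_i$. So $B'(y_i)=a_i$, and $B$ is strictly monotone near $y_i$.

(ii) Let $y_i(\cdot)$ be the local inverse of $B$ near $y_i$. It is differentiable at $t$ with the stated derivative. Outside small neighbourhoods of the $y_i$, compactness shows that $B-s$ and $B-t$ have the same sign for $s$ near $t$. Therefore

$$Q(s)-Q(t)=-\sum_i\operatorname{sign}B'(y_i)\int_{y_i}^{y_i(s)}g(x)\,dx.$$

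Differentiating at $s=t$ completes the proof. ∎

### 2.2 Reverse Calculus for Expectations

Let $N\subset\mathbb R^n$ be the open ball of radius $r$ about $0$, and let $(\Theta,\mu)$ be a probability space. Consider functions $F,\ell:N\times\Theta\to\mathbb R$ that are measurable in $\theta$. Assume that $\ell\le F$, that $\ell(0,\theta)=F(0,\theta)$, and that each $\ell(\cdot,\theta)$ is differentiable at $0$. Assume also that

$$\int[F(h,\theta)-\ell(h,\theta)]\,d\mu(\theta)\le w(h)\quad\text{for all }h\in N,\tag{5}$$

where $w:N\to[0,\infty)$ satisfies $w(0)=0$ and $w(h)=o(|h|)$. We think of $w$ as the width of a sandwich around $\int F\,d\mu$.

For $\varepsilon\in(0,\frac12]$, an *$\varepsilon$-packing* is a family of disjoint closed balls $O_j$ with centres $h_j$ and radii $\varepsilon|h_j|$, where $0<|h_j|\le r/2$. Comparing volumes shows that the number of centres in a shell $\{s<|h|\le2s\}$ is bounded in terms of $n$ and $\varepsilon$. In particular, $\sum_j|h_j|<\infty$.

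**Definition 1.** The width $w$ is *thin* if, for every $\varepsilon$ and every $\varepsilon$-packing,

$$\sum_j\frac{\inf_{O_j}w}{|h_j|}<\infty.$$

The test is in the spirit of Wiener's criterion and of the Marcinkiewicz integral (see Stein 1970). If $w(h)=|h|\eta(|h|)$ with $\eta$ non-decreasing, then $w$ is thin exactly when $\eta$ satisfies Dini's condition $\int_0\eta(s)\,ds/s<\infty$. For sufficiency, sum over dyadic shells. For necessity, take $\varepsilon=\frac14$ and centres of norm $2^{-j}$ on a ray.

A function $\phi$ is *directionally Lipschitz* at $0$ if there are a non-empty open cone $K$ and a constant $M\ge0$ such that

$$\phi(h')\ge\phi(h)-M|h'-h|$$

for all $h,h'$ near $0$ with $h'-h\in K$. The notion is adapted from Rockafellar (1979). It covers locally Lipschitz functions. It also covers all coordinatewise increasing or decreasing functions, continuous or not.

**Lemma 3 (Reverse Calculus for expectations).**

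*(i) If $\mu(\{\theta\})>0$, then $F(\cdot,\theta)$ is differentiable at $0$.*

*(ii) Suppose $w$ is thin. For all $\theta$ outside a null set, if $F(\cdot,\theta)$ is directionally Lipschitz at $0$, then it is differentiable at $0$.*

*(iii) Suppose $w$ is not thin. Let $\mu$ be uniform on $[0,1)$ and let $\ell=0$. There is an $F$ satisfying the assumptions above such that, for every $\theta$, the function $F(\cdot,\theta)$ is $1$-Lipschitz and not differentiable at $0$.*

*In (i) and (ii), the gradient is $\nabla\ell(0,\theta)$.*

*Proof.* Write $G=F-\ell\ge0$.

(i) We have $0\le G(h,\theta)\le w(h)/\mu(\{\theta\})=o(|h|)$.

(ii) Fix $\varepsilon$ and take a maximal $\varepsilon$-packing. Choose $k_j\in O_j$ with $w(k_j)\le\inf_{O_j}w+|h_j|^2$. By (5) and thinness, the sum $\sum_jG(k_j,\theta)/|h_j|$ has finite expectation. So almost surely $G(k_j,\theta)/|h_j|\to0$.

If $0<|h|\le r/2$, then by maximality the ball of radius $\varepsilon|h|$ about $h$ meets some $O_j$. For this $j$ we have $|h_j|\le3|h|$ and $|k_j-h|\le7\varepsilon|h|$. Apply this with $\varepsilon=\frac12,\frac13,\dots$ and discard the union of the null sets. Every remaining $\theta$ has the following property:

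> (∗) For every $\lambda>0$ and every sufficiently small $h\ne0$, there is a $k$ with $|k-h|\le\lambda|h|$ and $G(k,\theta)\le\lambda|h|$.

Fix such a $\theta$ at which $F$ is directionally Lipschitz. Drop $\theta$ from the notation and put $p=\nabla\ell(0)$. Choose a unit vector $v$ and $\rho\in(0,1)$ such that $K$ contains the closed ball of radius $\rho$ about $v$.

Let $\tau\in(0,\frac12)$. For small $h\neq0$, apply (∗) to the point $h+\tau|h|v$ with $\lambda=\tau\rho/2$. This gives a $k$ with

$$k-h\in K,\qquad|k-h|\le2\tau|h|,\qquad G(k)\le\tau|h|.$$

Hence

$$\ell(h)\le F(h)\le\ell(k)+G(k)+2M\tau|h|\le F(0)+p\cdot h+(2|p|+2M+1)\tau|h|+o(|h|).$$

Since $\tau$ is arbitrary, $F$ is differentiable at $0$ with gradient $p$.

(iii) We adapt the classical "typewriter" sequence, which converges in mean but not pointwise. Take an $\varepsilon$-packing for which the series diverges. Then the numbers

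$$p_j=\min\Big\{1,\ \inf_{O_j}w/|h_j|\Big\}$$

have infinite sum. Lay arcs $I_j$ of length $p_j$ end to end around the circle $[0,1)$. Every $\theta$ lies in infinitely many of them.

Let $\chi$ be a smooth function supported in the unit ball, with $0\le\chi\le\chi(0)=\frac12$ and $|\nabla\chi|\le1$. Define

$$\gamma_j(h)=\varepsilon|h_j|\,\chi\!\left(\frac{h-h_j}{\varepsilon|h_j|}\right),\qquad F(h,\theta)=\max_j\mathbf 1_{I_j}(\theta)\,\gamma_j(h).\tag{6}$$

The $\gamma_j$ are $1$-Lipschitz and have disjoint supports. On $O_j$, the expectation of $F$ is $p_j\gamma_j\le\inf_{O_j}w$. Outside the balls it is zero. So (5) holds.

Each $F(\cdot,\theta)$ is $1$-Lipschitz and has a minimum of zero at $0$, so its gradient there could only be zero. But $F(h_j,\theta)=\varepsilon|h_j|/2$ for infinitely many $j$, and $h_j\to0$. ∎

Example 2 in Appendix A shows that the directional Lipschitz condition cannot be dropped from (ii), even when $w(h)=O(|h|^3)$.

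## 3 Applications

### 3.1 Unsecured Credit with Persistent Shocks

We study the model of Eaton and Gersovitz (1981) and Arellano (2008). Clausen and Strub (2020, Theorem 2) established first-order conditions in it for IID shocks, where the default policy has a single cut-off. For persistent shocks, they pointed to the two-sided cut-off rules found by Chatterjee, Corbae, Nakajima and Ríos-Rull (2007), and conjectured that both cut-offs admit differentiable support functions.

Mateos-Planas, McCrary, Ríos-Rull and Wicht (2022, 2023) characterize default models through generalized Euler equations and related functional equations. Chatterjee and Eyigungor (2012) add a transitory shock to smooth the default decision; we add none. We know of no earlier result that derives the cut-off structure from optimality under general persistence, or shows that only finitely many exceptional debts are chosen.

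**Model.** The exogenous state $x$ lies in a set $X$ as in Section 2.1. Different pieces can represent different regimes. We make the following assumptions.

- The state has transition density $f(x'|x)$, and lenders use the state-price density $g(x'|x)$. Both are continuous and strictly positive on $X\times X$, with jointly continuous partial derivatives in $x$. Risk-neutral lending is the case in which $g$ is proportional to $f$.
- The endowment $e(x)>0$ is $C^1$. Income in default, $e_d\le e$, is the minimum of finitely many positive $C^1$ functions $e_j$. This includes Arellano's capped output cost.
- A defaulter returns to the market without debt with probability $\rho\in[0,1)$ each period. Debt is capped at $\bar b>0$, and the discount factor is $\beta\in(0,1)$.
- Utility $u$ is $C^1$ on $(0,\infty)$, with $u'>0$ and $u(0+)=-\infty$. We set $u=-\infty$ at non-positive consumption. Concavity is not required.

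The values of honouring and defaulting, $V$ and $A$, satisfy

$$\begin{aligned}
V(b,x)&=\sup_{b'\le\bar b}\ u\big(e(x)-b+q(b',x)b'\big)+\beta W(b',x),\\
W(b',x)&=\int\max\{V(b',x'),A(x')\}\,f(x'|x)\,dx',\\
q(b',x)&=\int\mathbf 1\{V(b',x')\ge A(x')\}\,g(x'|x)\,dx',\\
A(x)&=u(e_d(x))+\beta\rho W(0,x)+\beta(1-\rho)\int A(x')f(x'|x)\,dx'.
\end{aligned}$$

An *equilibrium* is a Borel solution in which $A$ is bounded and $V$ is bounded above on each set $[b,\infty)\times X$. It comes with Borel policies $\hat b(b,x)$ and $\hat c(b,x)$ for debt and consumption that attain the supremum whenever $V(b,x)\ge A(x)$. We take an equilibrium as given. We call a debt level *chosen* if it attains the supremum at some state with $V(b,x)>-\infty$.

**Reformulation.** Default need not follow a cut-off rule in the state, but it does follow one in the debt. As in Auclert and Rognlie (2016), we work with the *debt capacity*

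$$B(x)=\sup\{b:V(b,x)\ge A(x)\}.$$

The risk-free limit is $b^*=\inf B$.

**Ingredients.** The next lemma supplies the support functions for $B$ and a bound on consumption.

**Lemma 4.**

*(i) For each $b$, the consumption $\hat c(b,x)$ stays in a compact subset of $(0,\infty)$ as $x$ ranges over the states where $b$ is honoured.*

*(ii) $V(b,x)\ge A(x)$ if and only if $b\le B(x)$. Moreover, $B\ge0$ and $V(B(x),x)=A(x)$.*

*(iii) $B$ is continuous and uniformly supported. If it is differentiable at an interior point $y$, then so is $A$, and*

$$B'(y)=e'(y)+q_x(b'',y)\,b''+\frac{\beta W_x(b'',y)-A'(y)}{u'(\hat c(B(y),y))},\qquad b''=\hat b(B(y),y).\tag{7}$$

*(iv) Either $B\equiv0$ or $b^*>0$.*

*Proof.* The choice $b'=0$ shows that

$$V(0,x)-A(x)\ge\beta(1-\rho)\int\max\{V(0,x')-A(x'),0\}\,f(x'|x)\,dx'\ge0.\tag{8}$$

Since $V$ is non-increasing in $b$, all non-positive debts are honoured. Their price is therefore bounded away from zero.

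(i) Fix $b_0\le0$. At states with $b\ge b_0$, positive consumption confines $b'$ to a compact interval $I$. Consumption is bounded above by some $c_+$, and $W$ is bounded on $I\times X$. Since $u(0+)=-\infty$, we can choose $c_-\in(0,c_+)$ with

$$u(c_-)+\beta W<A-1\quad\text{on }I\times X.$$

So a borrower who honours his debt consumes in $[c_-,c_+]$.

(ii) Take $b_0=0$. Let $\tilde u$ equal $u$ on $[c_-,c_+]$, and extend it to a $C^1$ function on $\mathbb R$ that is affine on each side of this interval. Define $\tilde V$ like $V$, but with utility $\tilde u$ and choices in $I$. Consumption below $c_-$ is worth less than $A-1$ under either utility. Hence

$$\max\{V,A-1\}=\max\{\tilde V,A-1\}\quad\text{for }b\ge0.$$

Write $A=\min_jA_j$, where $A_j$ is the right side of the equation for $A$ with $e_j$ in place of $e_d$. Define

$$\psi_{b',j}(x)=e(x)+q(b',x)b'-\tilde u^{-1}\big(A_j(x)-\beta W(b',x)\big),\qquad\Psi=\sup_{b'\in I,\,j}\psi_{b',j}.$$

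The derivative of $\tilde u$ lies between two positive constants. So $\tilde V(b,x)-A(x)$ has the same sign as $\Psi(x)-b$. For $b\ge0$, so does $V(b,x)-A(x)$. By (8), $\Psi\ge0$. Thus $B=\Psi$, and (ii) follows.

(iii) For $b'\in I$, the functions $q(b',\cdot)$ and $W(b',\cdot)$ are integrals of uniformly bounded functions against $g$ and $f$. So they are $C^1$, and their derivatives are uniformly bounded and equicontinuous. Each $A_j$ is $C^1$ for the same reason. The derivative of $\tilde u^{-1}$ is bounded and uniformly continuous. Hence the derivatives $\psi'_{b',j}$ are uniformly bounded and have a common modulus of continuity $\sigma$. In particular, $B$ is continuous.

Since $V(B(y),y)=A(y)$, the supremum defining $\Psi(y)$ is attained at $b''$ together with any $j$ for which $A_j(y)=A(y)$. This gives (1) with $a(y)=\psi'_{b'',j}(y)$.

If $B$ is differentiable at an interior $y$, then $B'(y)=\psi'_{b'',j}(y)$ for every such $j$. These $A_j$ thus have a common derivative at $y$, which is $A'(y)$. Formula (7) follows.

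(iv) If $b^*=0$, then $B(x)=0$ at some $x$, and so $V(0,x)=A(x)$. By (8), $V(0,x')=A(x')$ for almost all $x'$. So $B=0$ almost everywhere, and by continuity everywhere. ∎

By Lemma 4, the default set at debt $t$ is $D(t)$. The price $q(\cdot,x)$ is the function $Q$ of Section 2.1 with weight $g(\cdot|x)$. Let $E$ consist of $b^*$ and all chosen birth levels of $B$.

**Theorem 1.** *In every equilibrium of the model above, the set $E$ is finite. Let $t$ be any optimal debt choice at a state $(b,x)$ with $V(b,x)>-\infty$, and let $c$ be the associated consumption. If $t<\bar b$ and $t\notin E$, then the following hold.*

*(i) For debts near $t$, the default set is a finite union of intervals. Its cut-offs $y_1,\dots,y_k$ are differentiable functions of the debt at $t$. Their derivatives are $1/B'(y_i)$, with $B'(y_i)\neq0$ given by (7).*

*(ii) For every $\tilde x\in X$, the functions $q(\cdot,\tilde x)$ and $W(\cdot,\tilde x)$ are differentiable at $t$, with*

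$$q_b(t,\tilde x)=-\sum_{i=1}^k\frac{g(y_i|\tilde x)}{|B'(y_i)|},\qquad W_b(t,\tilde x)=-\int_{\{B\ge t\}}u'(\hat c(t,x'))f(x'|\tilde x)\,dx'.$$

*(iii) The Euler equation holds:*

$$u'(c)\,\big[q(t,x)+t\,q_b(t,x)\big]=\beta\int_{\{B\ge t\}}u'(\hat c(t,x'))f(x'|x)\,dx'.\tag{9}$$

*Finally, suppose that every default set meets every piece of $X$ in an interval, possibly empty. Then each element of $E$ is the minimum of $B$ over some piece. In particular, $E=\{b^*\}$ if $X$ is an interval.*

*Proof.* **Step 1: There are finitely many exceptions.** If $B\equiv0$, then $E=\{0\}$. Otherwise $b^*>0$.

Let $t\ge b^*$ be chosen at a state $(b,x)$. As Arellano (2008) observed, a smaller debt cannot raise more revenue, because it would also give a weakly higher continuation value. So for $0<s<t$,

$$\frac{q(s,x)-q(t,x)}{t-s}\le\frac{q(t,x)}{s}.$$

Thus (2) holds with $M=\bar q/b^*$, where $\bar q=\max_x\int g(x'|x)\,dx'$. Take $g_0=\min_{X\times X}g$. Lemma 1 then gives a single $\delta$ that works for all states and all chosen $t\ge b^*$.

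Every birth level is at least $b^*$. For each chosen birth level $t$, pick a point $z_t\in B^{-1}(t)$ that is not a cut-off. If $s<t$ are two such levels, then $z_s\in D(t)$. By Lemma 1(iii), $|z_s-z_t|>\delta$. Since $X$ is bounded, $E$ is finite.

For the last assertion, suppose $z_t$ lies in a piece $P$ and $t>\min_PB$. Let $y$ be the point of $\overline{D(t)}\cap P$ nearest to $z_t$. By Lemma 1(ii), some $z$ between $y$ and $z_t$ has $B(z)>t$. For $t<s<B(z)$, the set $D(s)$ contains $y$ and $z_t$ but not $z$. So $D(s)\cap P$ is not an interval.

**Step 2: A lower support function for $W$.** Now fix $t$ as in the statement, and let $H=\{B\ge t\}$. We use the lazy decision maker of Benveniste and Scheinkman (1979) and Clausen and Strub (2020). A borrower who owes $s$, but defaults and borrows as if he owed $t$, obtains

$$L(s,\tilde x)=W(t,\tilde x)+\int_H\big[u(\hat c(t,x')+t-s)-u(\hat c(t,x'))\big]f(x'|\tilde x)\,dx'.$$

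By Lemma 4(i), this plan is feasible for $s$ near $t$, and $L(\cdot,\tilde x)$ is differentiable at $t$. Its derivative is the expression for $W_b$ in (ii). Moreover,

$$W(s,\tilde x)-L(s,\tilde x)=\int\Delta(s,x')f(x'|\tilde x)\,dx',\tag{10}$$

where $\Delta(s,x')\ge0$ is the lazy borrower's loss at $x'$. This loss vanishes at $s=t$ and does not depend on $\tilde x$.

**Step 3: An upper support function for $q$.** For $s$ near $t$, let

$$C(s)=u^{-1}\big(V(b,x)-\beta L(s,x)\big).$$

This function is positive and differentiable at $t$, with $C(t)=c$. Optimality of $t$ and the inequality $W\ge L$ give

$$e(x)-b+q(s,x)s\le C(s),\tag{11}$$

with equality at $s=t$. If $t>0$, dividing by $s$ gives a differentiable upper support function for $q(\cdot,x)$ at $t$.

**Step 4: Apply Reverse Calculus.** If $t<b^*$, then $B^{-1}(t)$ is empty, so $t$ is regular. Otherwise $t>b^*\ge0$. Since $t$ is chosen and is not in $E$, it is not a birth level. By Step 3 and Lemma 2(i), it is again regular.

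Lemma 2(ii), applied with each weight $g(\cdot|\tilde x)$, now gives (i) and the formula for $q_b$. Both sides of (11) are differentiable at $t$ and touch there. Equating their derivatives gives (9).

Finally, $W(\cdot,x)$ is sandwiched at $t$ between $L(\cdot,x)$ and the function

$$s\mapsto\frac{V(b,x)-u(e(x)-b+q(s,x)s)}{\beta}.$$

By the Differentiable Sandwich Lemma, (10) is $o(|s-t|)$ when $\tilde x=x$. The ratio $f(x'|\tilde x)/f(x'|x)$ is bounded and $\Delta\ge0$, so the same holds for every $\tilde x$. This completes (ii). ∎

Part (ii) reaches beyond the state in which the choice is made. Once a non-exceptional debt is chosen in one state, the price schedule of every state is differentiable at that debt.

**Credit limits.** The right side of (9) is positive whenever $q(t,x)>0$. So marginal revenue is positive at such a choice, which extends Clausen and Strub's Theorem 3.

**Corollary 1.** *Suppose $t<\bar b$ locally maximizes the revenue $q(b',x)b'$, with $q(t,x)>0$ and $t\notin E$. Then $t$ is not optimal at any state $(b,x)$ with $V(b,x)>-\infty$.*

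**Final remarks.** Clausen and Strub's model has IID shocks, $e(x)=x$, a constant sanction $s$, and $\rho=0$. Its default sets are intervals, so $E=\{b^*\}$. Formula (7) becomes $B'(y)=1-u'(y-s)/u'(\hat c)$, which gives their expression for the slope of the cut-off.

We use $u(0+)=-\infty$, in place of their Inada condition, to keep consumption away from zero. It holds for CRRA utility with risk aversion at least one.

The exceptional set cannot be removed, and its size has no bound that is independent of the model. Example 1 in Appendix A has any prescribed finite number of chosen debts at which the price has a kink.

### 3.2 Non-Convex Dynamic Programming with General Shocks

Clausen and Strub (2020, Theorem 5) show that tomorrow's value function is differentiable at today's interior optimal choice when shocks follow a transition matrix. They dispense with the equidifferentiability assumption of Milgrom and Segal (2002).

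For general shocks, Rincón-Zapatero (2020) proves that the *expected* value function is differentiable along interior optimal paths, and derives the Euler equation. Mordukhovich and Sagara (2018, Theorem 3.1) give an exact Leibniz rule for Lipschitz integrands that are Clarke regular. Hosoya (2025) uses Clarke regularity in deterministic problems. We ask when the value function is differentiable shock by shock, without Clarke regularity or equidifferentiability.

**Problem 1.** A household makes continuous choices $c'\in\mathbb R^n$ and discrete choices $d'$. Shocks follow a Markov kernel $\pi$ on an arbitrary measurable space. Utility is differentiable in $c$ and in $c'$, and $\beta\in(0,1)$. The value function is real-valued and satisfies

$$V(c,d,\theta)=\sup_{(c',d')\text{ feasible}}u(c,c';d,d';\theta)+\beta\int V(c',d',\theta')\,\pi(\theta,d\theta'),$$

with all the integrals defined and finite.

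Fix a state $(c,d,\theta)$ and an optimal choice $(\hat c',\hat d')$. For each $\theta'$, fix an optimal choice $(\hat c''(\theta'),\hat d''(\theta'))$ for the following period. Write

$$u^0(h)=u(c,\hat c'+h;d,\hat d';\theta),\qquad u^1(h,\theta')=u(\hat c'+h,\hat c''(\theta');\hat d',\hat d''(\theta');\theta').$$

We make two assumptions.

- *Interiority.* For all $h$ in a ball $N$ about $0$, the choice $(\hat c'+h,\hat d')$ is feasible today and leaves all of tomorrow's planned choices feasible.
- *Domination.* The function $u^1$ is measurable in $\theta'$, and $|u^1(h,\theta')-u^1(0,\theta')|\le\Lambda(\theta')|h|$ on $N$ for some integrable $\Lambda$.

The first is Clausen and Strub's assumption. The second is automatic for finitely many shocks, after shrinking $N$.

The *loss from a one-shot deviation* is

$$w(h)=u^0(0)-u^0(h)+\beta\int[u^1(0,\theta')-u^1(h,\theta')]\,\pi(\theta,d\theta').$$

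It involves only utility along the optimal plan and its one-shot deviations.

**Theorem 2.** *Consider Problem 1 under interiority and domination, and write $F(h,\theta')=V(\hat c'+h,\hat d',\theta')$.*

*(i) The Euler equation $\nabla u^0(0)+\beta\int\nabla u^1(0,\theta')\,\pi(\theta,d\theta')=0$ holds. The expectation of $F$ is differentiable at $0$, and so is $F(\cdot,\theta')$ for each $\theta'$ of positive probability.*

*(ii) Suppose $w$ is thin and $F(\cdot,\theta')$ is almost surely directionally Lipschitz at $0$. Then, almost surely, $V(\cdot,\hat d',\theta')$ is differentiable at $\hat c'$ with gradient $\nabla u^1(0,\theta')$.*

*(iii) Conversely, let $w:N\to[0,\infty)$ be any differentiable function with $w(0)=0$ that is not thin. Some problem satisfying the assumptions has loss $w$ and the following property. Almost surely, $V(\cdot,\hat d',\theta')$ is increasing and Lipschitz, but not differentiable at $\hat c'$.*

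Part (i) restates the conclusions of Clausen and Strub and of Rincón-Zapatero. Parts (ii) and (iii) are the contribution.

*Proof.* **Ingredients.** Keeping tomorrow's plan fixed gives the differentiable lower support function

$$\ell(h,\theta')=F(0,\theta')+u^1(h,\theta')-u^1(0,\theta')\le F(h,\theta').$$

**Step 1: The sandwich.** Optimality of $\hat c'$ gives

$$0\le\beta\int[F(h,\theta')-\ell(h,\theta')]\,\pi(\theta,d\theta')\le w(h).$$

By dominated convergence, $\int\ell\,d\pi$ and $w$ are differentiable at $0$, with differentiation under the integral sign. Since $w$ has a minimum at $0$, its gradient there vanishes. This is the Euler equation. It also shows that $w(h)=o(|h|)$, so the expectation of $F$ is differentiable at $0$.

**Step 2: Apply Reverse Calculus.** Lemma 3(i) and (ii), with width $w/\beta$, give the rest of (i) and all of (ii).

**Step 3: The converse.** Take the arcs $I_j$ and the functions $\gamma_j$ from (6), indexed by $j\ge1$. Call the function constructed there $G$. Put $\gamma_0=0$, $I_0=[0,1)$ and $p=(2,\dots,2)$.

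All choices $c'\in N$ and $d'\in\{0,1,2,\dots\}$ are feasible. The shock moves from an initial state $\theta_0$ to a uniform draw from $[0,1)$, and then to an absorbing state with zero utility. Utility is

$$-w(c')-\beta p\cdot c'\ \text{ at }\theta_0,\qquad p\cdot c+\mathbf 1_{I_{d'}}(\theta')\gamma_{d'}(c)\ \text{ at }\theta'\in[0,1).$$

Then $V(c,d,\theta')=p\cdot c+G(c,\theta')$. For every $\theta'\in[0,1)$, this is increasing and Lipschitz in $c$, and not differentiable at $0$.

The objective at $\theta_0$ is $-w(c')+\beta\int G(c',\theta')\,d\theta'$. By (5), it is at most zero, so $\hat c'=0$ is optimal. The choice $\hat d''=0$ is optimal in the following period. Thus $u^1(h,\theta')=p\cdot h$, both assumptions hold, and the loss is $w$. ∎

The hypotheses of (ii) are easy to check. The value function is increasing if a larger $c$ raises utility and enlarges the feasible set. The loss is thin if $\nabla u^0$ and $\nabla u^1(\cdot,\theta')$ are $\alpha$-Hölder on $N$ with integrable constants, since then $w(h)=O(|h|^{1+\alpha})$.

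On the other hand, $w(h)=|h|/\log(1/|h|)$ is continuously differentiable near $0$ and is not thin. So Clausen and Strub's Theorem 5 does not extend to continuous shocks as it stands. It fails even when utility is continuously differentiable and tomorrow's value function is increasing and Lipschitz.

## 4 Conclusion

With a continuum of shocks, the two applications call for different arguments. In the credit model, optimality itself produces a finite cut-off structure, and first-order conditions hold below the debt cap outside finitely many debt levels. In dynamic programming, almost sure differentiability is guaranteed only when the loss from small deviations vanishes fast enough, and thinness is the exact requirement.

Our credit results use one-period debt and a one-dimensional compact state space. We have not treated long-term debt, where tomorrow's borrowing policy enters today's price. Nor have we treated several continuous state variables, where cut-offs become surfaces.

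## A Two Examples

**Example 1 (Any finite number of exceptions).** Fix $k\ge1$. Let $X$ have pieces $X_1,\dots,X_k$, each of length $1/k$. Take

$$f\equiv1,\quad\rho=0,\quad\beta=\tfrac1{20},\quad\bar b=10,\quad e_d\equiv2.$$

Let $u(c)=c$ for $c\ge1$, and $u(c)=1+\log c$ for $0<c<1$. Note that $u(c)\le c$.

Choose $1=t_1<\dots<t_k\le2$. Let $B$ increase affinely from $t_i$ to $10$ on $X_i$, and let $S(t)$ be the measure of $\{B\ge t\}$. On $(-\infty,10]$, the function $S$ is concave and piecewise affine, with a kink at each $t_i$.

The elasticity $\eta(t)=-tS'(t)/S(t)$ is zero for $t<1$. It is increasing on $(1,10)$ and jumps upward at each $t_i$. Since $|S'|\le\frac18$ and $S(2)\ge\frac89$, we have $\eta(t_i+)<\frac12$. So we can choose $\kappa_i\in(\beta,2\beta)$ with

$$\eta(t_i-)<1-\beta/\kappa_i<\eta(t_i+).$$

Set $g(x'|x)=\kappa_i$ for $x\in X_i$, and define

$$J_i(t)=\kappa_i\,tS(t)-\beta\int_0^tS(s)\,ds.$$

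Away from the kinks, $J_i'=\kappa_iS\,(1-\beta/\kappa_i-\eta)$. So $t_i$ is the unique maximizer of $J_i$ on $(-\infty,10]$, and $0<J_i(t_i)\le2\beta$.

Put $m=\int B\le10$. Define the endowment on $X_i$ by

$$e(x)=2+B(x)-J_i(t_i)-\beta m>2.$$

We claim that there is an equilibrium with

$$A=\frac2{1-\beta},\qquad q(b',x)=\kappa_iS(b')\ \text{ for }x\in X_i,\qquad W(b',x)=A+m-\int_0^{b'}S(s)\,ds.$$

Indeed, for $x\in X_i$,

$$e(x)-b+q(b',x)b'+\beta W(b',x)=A+B(x)-b+J_i(b')-J_i(t_i).$$

Hence $V(b,x)\le A+B(x)-b$. If $b\le B(x)$, consumption at $b'=t_i$ exceeds $1$, so equality holds. Thus $V\ge A$ exactly when $b\le B(x)$, and $\max\{V,A\}=A+\max\{B-b,0\}$. Integrating returns the stated $q$ and $W$.

Whenever the borrower honours his debt in $X_i$, he chooses $t_i$, where the price has a kink. Here $E=\{t_1,\dots,t_k\}$, so the bound of one exception per piece in Theorem 1 is attained.

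**Example 2 (Thinness alone is not enough).** Let $n=1$, let $\theta$ be uniform on $[0,1)$, and let $\ell=0$. With $\chi$ as in (6), define

$$F(h,\theta)=\sum_{k\ge2}2^{-k}\chi\big(8^k(h-2^{-k}(1+\theta))\big).$$

The $k$th term has expectation at most $8^{-k}$, and it vanishes unless $2^{-k}<2h$. So (5) holds with the thin width $w(h)=10|h|^3$.

For every $\theta$, the function $F(\cdot,\theta)$ is non-negative and vanishes at $0$. But $F(h,\theta)\ge h/4$ at each of the points $h=2^{-k}(1+\theta)$. So no $F(\cdot,\theta)$ is differentiable at $0$.
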